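# A Short Stability Proof for Tube-Based Voltage Control of AC Microgrids with Constant Power Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the stability theorem of Michos and Konstantopoulos for AC Microgrids with time-varying constant power loads. The setting is theirs: static Laplacian coupling, bounded load fluctuations, a reference that the bounded integrator can sustain, and a small admissible voltage deviation (half the rated value is small enough). One maximum principle bounds both the nominal voltage and the error around it, and one Lyapunov function gives convergence. The original analysis uses a parameter $\bar e$ both as the radius of the error tube and as its square. We prove the theorem for radius $\bar e$. For radius $\sqrt{\bar e}$ we prove it under one inequality on the load bounds, which holds whenever $\bar e\le1$ and in the original example. Whenever that inequality fails, the printed statement is false for large rated voltages. A corrected gain bound covers every admissible radius.

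## I. Literature Review

A constant power load (CPL) draws more current as its voltage falls, and can therefore destabilize a Microgrid. Two lines of work on this problem are relevant here.

The first uses invariant sets. The voltage is split into a nominal part, which sees a constant load, and an error, which feedback confines to a tube. This was developed for DC networks in [2] and for AC networks in [3]. Michos and Konstantopoulos [1] combine it with a bounded integrator (see also [4]). Their main result [1, Thm. 2] states that the error stays in its tube, the nominal voltage converges to its reference, and the resulting equilibrium set is asymptotically stable.

The second uses energy functions. Incremental storage functions are applied to PI control in [5] and to Microgrids in [6], and passivity conditions for AC loads are given in [7]. Closest to our convergence argument are [8], which treats passivity-based control with monotone saturation, and [9], which applies a Lyapunov function and the invariance principle to a bounded integrator in DC converters.

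The only proof of [1, Thm. 2] known to us is the original one. It expands a barrier derivative into a quartic polynomial and bounds it through five constrained optimization problems. It then uses the Bony–Brezis theorem twice, a network Jacobian, quadratic eigenvalue theory and a cascade argument. Its last step infers convergence throughout an invariant set from local stability of the only equilibrium in that set, which does not exclude, for example, periodic orbits.

The contributions of this paper are the following.

- *C1:* In complex notation, the triangle inequality replaces the polynomial and the optimization problems. One elementary lemma then gives both invariance statements.
- *C2:* One Lyapunov function replaces the spectral analysis and also supplies the missing convergence argument.
- *C3:* Under Assumptions 1–3 below, we obtain the theorem from the tuning rules of [1]. For tube radius $\sqrt{\bar e}$ this needs inequality (8), and we show that (8) cannot be dropped.

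The tools are classical. Lemma 1 is a graph version of the invariant-region principle for diffusion systems [10], and the favourable sign of the coupling at a node of largest error is already used in [1], [3]. The Lyapunov function has the Lur'e form, a quadratic plus the integral of a monotone nonlinearity [11]. No result of [1] is assumed.

Sections II and III state the model and the objectives. Sections IV and V treat the error and the nominal dynamics, and Section VI proves the theorem. Section VII contains the examples and Section VIII concludes.

## II. Preliminaries

### A. Notation

A d-q pair is written $w_i=w_{d,i}+\mathrm jw_{q,i}$, with conjugate $w_i^*$, and $\|w\|_\infty=\max_i|w_i|$. Conditions with an index $i$ are imposed for all $i\in\{1,\dots,n\}$. The nodal capacitances are $C_i>0$. The network Laplacian is
$$(\mathcal Lw)_i=\sum_k a_{ik}(w_i-w_k),\qquad a_{ik}=a_{ki}\ge0,$$
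and is positive semidefinite.

Besides existence, uniqueness and continuation of solutions, we quote only the following result.

**Theorem 1 (Lyapunov–LaSalle [11, Thm. 4.4, Cor. 4.1]).** *Consider a smooth autonomous system on an open set $U$ and a $C^1$ function $W$ with $\dot W\le0$ on $U$. Suppose that $W$ has a strict minimum at an equilibrium, and that this equilibrium is the only solution along which $\dot W\equiv0$. Then it is asymptotically stable and attracts every solution that stays in a compact subset of $U$.*

**Lemma 1 (Maximum Principle).** *Let $w:[0,T)\to\mathbb C^n$ be locally absolutely continuous and satisfy, almost everywhere,*
$$C_i\dot w_i=h_i-(\mathcal Lw)_i,\qquad \operatorname{Re}(w_i^*h_i)\le H_i,$$
*with $H_i(t)$ continuous. Let $\rho(t)>0$ be $C^1$, and suppose that $H_i<C_i\rho\dot\rho$ whenever $|w_i|=\rho$. If $\|w(0)\|_\infty\le\rho(0)$, then $\|w\|_\infty\le\rho$ on $[0,T)$.*

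*Proof.* Otherwise let $\tau=\inf\{t:\|w(t)\|_\infty>\rho(t)\}$, so that $\|w(\tau)\|_\infty\le\rho(\tau)$. Almost everywhere,
$$\frac{C_i}{2}\frac{d}{dt}\big(|w_i|^2-\rho^2\big)\le H_i-C_i\rho\dot\rho+|w_i|\sum_ka_{ik}\big(|w_k|-|w_i|\big).$$
If $|w_i(\tau)|=\rho(\tau)$, the right-hand side is continuous and negative at $\tau$, so $|w_i|\le\rho$ for a short time after $\tau$. At the other nodes the same holds by continuity. This contradicts the definition of $\tau$. ∎

### B. Network Modelling

Put $s_i=\frac23(P_i+\mathrm jQ_i)$, where $P_i,Q_i$ are the active and reactive demands. The model of [1], with voltage $v_i$, injected current $I_i$ and frequency $\omega_g>0$, is
$$C_i\dot v_i=I_i-\mathrm j\omega_gC_iv_i-(\mathcal Lv)_i-(s_i/v_i)^*.\tag{1}$$
Let $z^o$ be the common rated voltage, $\gamma>0$ the largest nominal deviation allowed at any node, and $r>0$ the tube radius. The lowest nominal voltage is $\ell=z^o-\gamma$.

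**Assumption 1.** $\gamma+r\le z^o/2$.

This is all we need of the requirement in [1] that the admissible deviation be much smaller than the rated voltage. It gives $\gamma<\ell$ and $r<\ell$.

## III. Problem Formulation

### A. The cascaded dynamics

**Assumption 2.** $P_i=\bar P_i+\delta P_i(t)$ and $Q_i=\bar Q_i+\delta Q_i(t)$, where $\bar P_i,\bar Q_i>0$ are constant and the deviations are measurable, with $|\delta P_i|\le\Delta_{P,i}$ and $|\delta Q_i|\le\Delta_{Q,i}$.

Write $s_i=\bar s_i+\delta s_i$ accordingly, and set
$$p_i=\operatorname{Re}\bar s_i=\tfrac23\bar P_i,\qquad D_i=\sqrt{\Delta_{P,i}^2+\Delta_{Q,i}^2}.$$

The nominal voltage $z$ solves (1) with load $\bar s$ and input $\bar I$. With $e=v-z$ and $\tilde z_{d,i}=z_{d,i}-z^o$, the controller is
$$\begin{aligned}
I_i&=\bar I_i-K_ie_i,\\
\bar I_{d,i}&=I_i^o-K_{d,i}\tilde z_{d,i}+M_i\sigma_{d,i},\\
\bar I_{q,i}&=-K_{q,i}z_{q,i}+\sigma_{q,i}+\omega_gC_iz_{d,i}-\operatorname{Im}(\bar s_i/z_i).
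\end{aligned}\tag{2}$$
All gains are positive, $I_i^o\in[0,p_i/z^o]$ is constant, and $\sigma_d,\sigma_q$ are integrator states. For a constant reference $z_i^{\rm ref}=z^o+\hat z_{d,i}$, the nominal closed loop is
$$\begin{aligned}
C_i\dot{\tilde z}_{d,i}&=-K_{d,i}\tilde z_{d,i}-(\mathcal L\tilde z_d)_i+M_i\sigma_{d,i}+I_i^o+\omega_gC_iz_{q,i}-\operatorname{Re}(\bar s_i/z_i),\\
\dot\sigma_{d,i}&=k_{Id,i}(1-\sigma_{d,i}^2)(\hat z_{d,i}-\tilde z_{d,i}),\\
C_i\dot z_{q,i}&=-K_{q,i}z_{q,i}-(\mathcal Lz_q)_i+\sigma_{q,i},\\
\dot\sigma_{q,i}&=-k_{Iq,i}z_{q,i}.
\end{aligned}\tag{3}$$
Subtracting the nominal equation from (1) gives
$$C_i\dot e_i=-(K_i+\mathrm j\omega_gC_i)e_i-(\mathcal Le)_i+f_i^*,\qquad f_i=\frac{\bar s_ie_i/z_i-\delta s_i}{z_i+e_i}.\tag{4}$$
We take absolutely continuous solutions in the domain $z_{d,i}>0$, $|e_i|<|z_i|$, where the vector field is smooth in the state.

**Assumption 3.** The reference satisfies $|\hat z_{d,i}|\le\gamma$ and
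$$\hat\sigma_{d,i}:=\frac{K_{d,i}\hat z_{d,i}+(\mathcal L\hat z_d)_i+p_i/z_i^{\rm ref}-I_i^o}{M_i}\in(-1,1).\tag{5}$$

Thus the state $x=(\tilde z_d,\sigma_d,z_q,\sigma_q)$ of (3) has an unsaturated equilibrium $\hat x=(\hat z_d,\hat\sigma_d,0,0)$ in the voltage band. This is the equilibrium assumed in [1, Prop. 2] and used in [1, Thm. 2].

*Remark 1.* Some displayed formulas of [1] need correction. Its error equation omits the nominal load current that the subtraction produces. Its q-axis compensation is written here so as to give the decoupled q-dynamics analysed in [1, Prop. 2], and (5) is recomputed from (3). The offset $I_i^o$ is introduced in [1] as the rated equilibrium current and later omitted; our range covers both values.

### B. Control Objectives

Define
$$\mathcal S=\{e:\|e\|_\infty\le r\},\qquad \Omega=\mathcal S\times\{\hat x\}\subset\mathbb R^{6n}.$$
We must show that $e$ stays in $\mathcal S$, that $x\to\hat x$, and that $\Omega$ is asymptotically stable.

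In [1] the nominal controller is tuned by choosing $\tilde z_{m,i},\delta_i>0$ with
$$M_i=\tilde z_{m,i}K_{d,i},\qquad \tilde z_{m,i}+\delta_i\le\gamma,\qquad K_{d,i}\,\delta_i\,(z^o-\tilde z_{m,i}-\delta_i)\ge p_i.\tag{6}$$
The error gain is tuned by requiring, at nominal voltage $\zeta$, that $\zeta>\bar e+\sqrt{\bar e}$ and
$$K_i\ge\beta_i(\zeta):=\frac23\cdot\frac{\frac{1+\zeta}{\zeta}\bar P_i+2\bar Q_i+\frac{2(\bar e+\zeta)}{\bar e}\Delta_{P,i}+\frac{\zeta}{\bar e}\Delta_{Q,i}}{(\zeta-\bar e)^2-\bar e}.\tag{7}$$
The tube of [1] is defined with $r=\sqrt{\bar e}$, whereas the proof of [1, Lemma 1] uses $r=\bar e$. We treat both. For $r=\sqrt{\bar e}$ we require
$$\sqrt{\bar e}\,D_i\le2\Delta_{P,i}+\Delta_{Q,i},\tag{8}$$
which is automatic when $\bar e\le1$. Section VII shows that the theorem is false without it.

## IV. Boundedness of the Error Trajectory

For $\zeta>\rho>0$ define
$$\kappa_i(\zeta,\rho)=\frac{|\bar s_i|/\zeta+\frac23D_i/\rho}{\zeta-\rho}.$$
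The triangle inequality in (4) gives, for $e_i\neq0$,
$$|f_i|\le\kappa_i(|z_i|,|e_i|)\,|e_i|.\tag{9}$$
So the gain only has to exceed $\kappa_i$. The next lemma checks that rule (7) achieves this.

**Lemma 2.** *Let $\zeta>\bar e+\sqrt{\bar e}$. If $r=\bar e$, or if $r=\sqrt{\bar e}$ and (8) holds, then $\beta_i(\zeta)>\kappa_i(\zeta,r)$.*

*Proof.* Drop the index and write $\beta=\frac23B/N$ as in (7), where $N>0$. Since $|\bar s|\le\frac23(\bar P+\bar Q)$, it suffices to find $\theta>0$ with
$$N<(\zeta-r)\theta,\qquad B\ge\theta\Big(\frac{\bar P+\bar Q}{\zeta}+\frac Dr\Big).$$
If $r=\bar e$, take $\theta=\zeta$ and use $D\le\Delta_P+\Delta_Q$.

If $r=\sqrt{\bar e}$, take $\theta=\zeta+r-r^2$, so that $N=(\zeta-r-r^2)\theta$. The bounds $\theta\le1+\zeta$ and $\theta\le2\zeta$ handle the terms in $\bar P$ and $\bar Q$. Moreover, $r\theta=r\zeta+(1-r)r^2\le\max\{1,r\}\,\zeta$, because $r^2<\zeta$. By (8), $\theta D/r\le\zeta(2\Delta_P+\Delta_Q)/\bar e$, which handles the remaining term. ∎

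**Proposition 1 (Error Bound).** *Let $\ell_i>r$ and $K_i>\kappa_i(\ell_i,r)$. There is $\varepsilon>0$ with the following property. Suppose that $z$ is continuous with $|z_i(t)|\ge\ell_i-\varepsilon$ for all $t\ge0$, and that $\|e(0)\|_\infty\le r+\alpha$ with $0\le\alpha\le\varepsilon$. Then, for every load satisfying Assumption 2, the solution of (4) exists for all $t\ge0$ and*
$$\|e(t)\|_\infty\le r+\alpha\exp(-\varepsilon t).$$

*Proof.* The function $\kappa_i$ is continuous and decreases in $\zeta$. Hence we can choose $0<\varepsilon<\min_i(\ell_i-r)/2$ such that $\kappa_i(\zeta,\rho)\le K_i-\varepsilon C_i$ for $\zeta\ge\ell_i-\varepsilon$ and $r\le\rho\le r+\varepsilon$.

Apply Lemma 1 to $w=e$ and $\rho(t)=r+\alpha\exp(-\varepsilon t)$. By (9) we may take
$$H_i=\big(\kappa_i(|z_i|,|e_i|)-K_i\big)|e_i|^2,$$
extended continuously by $0$ at $e_i=0$. When $|e_i|=\rho$, we have $H_i\le-\varepsilon C_i\rho^2<C_i\rho\dot\rho$, as required. The resulting bound keeps $e$ bounded and away from $|e_i|=|z_i|$, so the solution is global. ∎

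## V. Constrained Regulation of the Nominal Voltage

In this section Assumptions 1–3 and rule (6) are in force. The function $\theta\mapsto(\theta-\tilde z_{m,i})(z^o-\theta)$ increases for $\theta\le z^o/2$. Comparing its values at $\tilde z_{m,i}+\delta_i$ and at $\gamma$ gives $K_{d,i}(\gamma-\tilde z_{m,i})\ell\ge p_i$. Since $\gamma<\ell$, it follows that
$$K_{d,i}\gamma\ge M_i+p_i/\ell,\qquad K_{d,i}>p_i/\ell^2.\tag{10}$$

The constants $\pm1$ solve the equation for $\sigma_{d,i}$. By uniqueness, $|\sigma_{d,i}(0)|<1$ therefore implies $|\sigma_{d,i}(t)|<1$ as long as the solution exists.

**Proposition 2 (Nominal Convergence).** *The equilibrium $\hat x$ of (3) is asymptotically stable. It attracts every solution with $|\sigma_{d,i}(0)|<1$ and $z_{d,i}(t)\ge\ell$ for all $t\ge0$.*

*Proof.* By (10), choose $\ell'\in(0,\ell)$ with $c:=\min_i(K_{d,i}-p_i/\ell'^2)>0$, and work on the open set $U$ where all $z_{d,i}>\ell'$. Put $y=\tilde z_d-\hat z_d$, $\sigma_{d,i}=\tanh u_i$ and $\hat\sigma_{d,i}=\tanh\hat u_i$. By (5), the first two equations of (3) become
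$$\begin{aligned}
C_i\dot y_i&=-\Big(K_{d,i}-\frac{p_i}{z_{d,i}z_i^{\rm ref}}\Big)y_i-(\mathcal Ly)_i+M_i(\tanh u_i-\tanh\hat u_i)+\eta_i,\\
\dot u_i&=-k_{Id,i}\,y_i,
\end{aligned}\tag{11}$$
where $\eta_i=\omega_gC_iz_{q,i}+\operatorname{Re}(\bar s_i/z_{d,i}-\bar s_i/z_i)$. On $U$ we have $|\eta_i|\le b|z_{q,i}|$ with $b=\max_i(\omega_gC_i+|\bar s_i|/\ell'^2)$.

Fix $\lambda$ with $4c\lambda K_{q,i}>b^2$ for all $i$, and set
$$W=\sum_i\left[\frac{C_iy_i^2}{2}+\frac{M_i}{k_{Id,i}}\int_{\hat u_i}^{u_i}(\tanh\theta-\tanh\hat u_i)\,d\theta+\frac\lambda2\Big(C_iz_{q,i}^2+\frac{\sigma_{q,i}^2}{k_{Iq,i}}\Big)\right].$$
Since $\tanh$ is strictly increasing, $W$ is positive definite and radially unbounded in $(y,u-\hat u,z_q,\sigma_q)$. In $\dot W$ the integrator terms cancel and the Laplacian terms are nonpositive, so
$$\dot W\le-\sum_i\big(c\,y_i^2-b|y_i||z_{q,i}|+\lambda K_{q,i}z_{q,i}^2\big).$$
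The right-hand side is negative unless $y=z_q=0$. Along a solution with $y\equiv z_q\equiv0$, (11) gives $u=\hat u$ and (3) gives $\sigma_q=0$. Thus Theorem 1 applies. A solution with $z_{d,i}\ge\ell$ stays in the compact set $\{W\le W|_{t=0},\ \min_iz_{d,i}\ge\ell\}\subset U$, and so converges. ∎

**Proposition 3 (Nominal Bound).** *Suppose that*
$$\|\tilde z_d(0)\|_\infty\le\gamma,\qquad\|\sigma_d(0)\|_\infty<1,\qquad z_q(0)=\sigma_q(0)=0.\tag{12}$$
*Then the solution of (3) exists for all $t\ge0$, with $z_q\equiv0$ and $\|\tilde z_d(t)\|_\infty\le\gamma$.*

*Proof.* The q-equations are linear and homogeneous, so $z_q\equiv\sigma_q\equiv0$. Apply Lemma 1 with $w=\tilde z_d$, $\rho\equiv\gamma$ and
$$H_i=\tilde z_{d,i}\big(-K_{d,i}\tilde z_{d,i}+M_i\sigma_{d,i}+I_i^o-p_i/z_{d,i}\big).$$
When $|\tilde z_{d,i}|=\gamma$, both $I_i^o$ and $p_i/z_{d,i}$ lie in $[0,p_i/\ell]$. Since $|\sigma_{d,i}|<1$, (10) gives
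$$H_i<\gamma\,(-K_{d,i}\gamma+M_i+p_i/\ell)\le0.$$
The bound follows. The state $x$ stays in a compact subset of its domain, so the solution is global. ∎

## VI. Stability of the Cascaded System

**Theorem 2 (Network Stability).** *Let Assumptions 1–3 and rule (6) hold, together with one of the following:*

*(a) rule (7) holds at $\zeta=\ell$, and $r=\bar e$;*

*(b) rule (7) holds at $\zeta=\ell$, $r=\sqrt{\bar e}$, and (8) holds;*

*(c) $K_i>\kappa_i(\ell,r)$.*

*Then $\Omega$ is asymptotically stable in $\mathbb R^{6n}$ for (3)–(4), uniformly over the admissible loads. Every solution with $e(0)\in\mathcal S$ and (12) exists for all $t\ge0$ and satisfies*
$$e(t)\in\mathcal S,\qquad\big||v_i(t)|-z^o\big|\le\gamma+r,\qquad x(t)\to\hat x.$$
*In particular, $v(t)-e(t)\to z^{\rm ref}$.*

*Proof.* By Lemma 2, each of (a) and (b) implies (c), so Proposition 1 applies with $\ell_i=\ell$.

Under (12), Proposition 3 gives $|z_i(t)-z^o|\le\gamma$ for all $t$. Proposition 2 then gives $x\to\hat x$, and Proposition 1 with $\alpha=0$ gives $e(t)\in\mathcal S$. The bound on $|v_i|$ follows from $v=z+e$.

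Now take any initial state sufficiently close to $\Omega$. By Proposition 2, $x(t)$ stays as close to $\hat x$ as we wish and converges to it. In particular, $|z_i(t)|\ge\ell-\varepsilon$. Proposition 1 then gives, in the norm $\|\cdot\|_\infty$,
$$\operatorname{dist}(e(t),\mathcal S)\le\exp(-\varepsilon t)\operatorname{dist}(e(0),\mathcal S).$$
Neither $x(t)$ nor $\varepsilon$ depends on the load signal, which proves the stability claim. ∎

The theorem in [1] takes $-\delta_i-\tilde z_{m,i}\le\tilde z_{d,i}(0)\le\tilde z_{m,i}$, with the same conditions on the other states. By (6), all these initial states satisfy (12).

*Remark 2.* Rule (7) may instead be imposed only along the nominal trajectory under consideration. It then holds at $\ell_i=\inf_tz_{d,i}(t)$, because $\beta_i$ is continuous and blows up at $\bar e+\sqrt{\bar e}$. Since $\ell_i\le z_i^{\rm ref}$, the same proof works with these $\ell_i$.

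## VII. Illustrative Examples

### A. The original parameters

The example of [1] has $(\bar P,\bar Q,\Delta_P,\Delta_Q)=(600,500,500,400)$, $\ell=92$, $\bar e=2$ and $r=\sqrt2$. Here $\sqrt{\bar e}\,D\approx906$ and $2\Delta_P+\Delta_Q=1400$, so (8) holds. Moreover, $\kappa(92,\sqrt2)<3.40$. Condition (c) therefore allows the gain $3.40$ in place of the value $5.53$ used there.

### B. Necessity of inequality (8)

Let $r=\sqrt{\bar e}$, and fix $\gamma$ and any load data violating (8). Take a single node with gains satisfying (6), $I^o=p/z^o$ and $\hat z_d=0$. Then Assumption 3 holds with $\hat\sigma_d=0$, and $z\equiv z^o$ is a nominal solution.

Set $K=\beta(\ell)$. In the notation of Lemma 2, $B/\zeta$ decreases and $N/\zeta$ increases with $\zeta$. Hence $\beta$ decreases, and (7) holds on the whole voltage band.

Choose a constant admissible deviation with $|\delta s|=\frac23D$, and start from $e(0)=-r\,\delta s^*/|\delta s|\in\mathcal S$. At $t=0$, equation (4) gives
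$$\frac C2\frac{d}{dt}|e|^2=-Kr^2+\operatorname{Re}\frac{\bar se^2/z^o+\frac23rD}{z^o+e}.\tag{13}$$
As $z^o\to\infty$, the right-hand side equals
$$\frac{2}{3z^o}\big(rD-2\Delta_P-\Delta_Q\big)+O\big((z^o)^{-2}\big),$$
which is positive for large $z^o$. A solution starting in $\Omega$ then leaves it, so both the invariance and the stability claims fail.

This also happens at ordinary voltages. Take $z^o=110$, $\gamma=10$, $\bar e=4$ and $(\bar P,\bar Q,\Delta_P,\Delta_Q)=(600,500,50,400)$. Then $K=1.03$ exceeds $\beta(100)\approx1.028$. For $\delta P=0$, $\delta Q=400$ and $e(0)=2\mathrm j$, equation (4) gives $\frac C2\frac{d}{dt}|e|^2\approx-4.12+4.71>0$.

## VIII. Conclusions

Under Assumptions 1–3, the stability theorem of [1] follows from a triangle inequality, a maximum principle used twice, and one Lyapunov function. The original tuning rules suffice for tube radius $\bar e$. For radius $\sqrt{\bar e}$, they suffice at all admissible rated voltages exactly when (8) holds. Otherwise rule (7) can be replaced by $K_i>\kappa_i(\ell,r)$. Line dynamics, current limits and references that saturate the integrator are not treated here.
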